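# Post-clustering Inference under Unknown Dependence: Asymptotic Exactness and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective tests for a difference between estimated clusters were designed for independent Gaussian observations. González-Delgado *et al.* [8] showed that their derivation extends only to compound symmetry dependence, and left open the case where both covariance matrices are unknown. We prove that, asymptotically, the dependence between observations does not have to be known, estimated or corrected for. Let their correlation matrix be arbitrary, with spectrum bounded away from zero and infinity. In fixed dimension, the $p$-value computed under independence has asymptotically exact selective type I error, outside a family of cluster pairs of vanishing probability. This holds without modification for Ward linkage and for large $k$-means clusters. It holds for every algorithm that ignores the order of the rows, once the truncation set is intersected with a shrinking window. Validity persists when the covariance between features is estimated from the same data. Finally, we find the exact range of dimensions in which the windowed test is valid for all such algorithms. For AR(1) dependence with coefficient $\rho$, the threshold is $p=2\log n/\log\frac1{1-\rho^2}$.

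## 1 Introduction

Testing whether two clusters differ, with the data that produced them, calls for control of the selective type I error [6]. Gao, Bien and Witten [7] achieved this for hierarchical agglomerative clustering (HAC), and Chen and Witten [2] for $k$-means. Both works take $\mathbf U=\mathbf I_n$ in the matrix normal model
$$\mathbf X\sim\mathcal{MN}_{n\times p}(\boldsymbol\mu,\mathbf U,\boldsymbol\Sigma),\tag{MN}$$
where $\mathbf U$ describes the dependence between observations and $\boldsymbol\Sigma$ that between features.

Motivated by simulated protein trajectories, González-Delgado, Deronzier, Cortés and Neuvial [8] studied general $\mathbf U$. They proved that the independence property behind [7] holds for all pairs of clusters exactly when $\mathbf U$ is compound symmetry. To estimate $\boldsymbol\Sigma$, they need a known $\mathbf U$ and a second copy of $\mathbf X$. The usual situation, with one data matrix and neither covariance known, is not covered.

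Their simulations also raise a question. Ignoring $\mathbf U$ distorts the $p$-values more and more as $p$ grows [8, Figure 1], yet does little harm for $p=5$ [8, Section 4.4.3]. Correcting the variance for $\mathbf U$ can make the test conservative [8, Section 4.4.1].

We show that these observations reflect a general phenomenon. In low dimension, the test derived under independence is asymptotically exact under unknown dependence, with no stationarity or parametric model for $\mathbf U$. The variance correction can destroy this exactness. The guarantee ends at a sharp threshold in $p$, of order $\log n$.

This contrasts with the classical test for two fixed groups, whose level is wrong under dependence for arbitrarily large $n$. The following heuristic explains the difference. Conditioning on the clusters confines the statistic to a very short range, so only the slope of its log-density matters. Take $p=1$, $\boldsymbol\mu=0$, unit variances and a contrast $\nu$. The true slope is proportional to $\nu^T\mathbf U^{-1}\mathbf X$, and the assumed one to $\nu^T\mathbf X$. If $\nu_i=g(X_i)$, Gaussian integration by parts gives
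$$\mathbb E[g(X_i)(\mathbf U^{-1}\mathbf X)_i]=\mathbb E[g'(X_i)]=\mathbb E[g(X_i)X_i]$$
for every $\mathbf U$. We prove a form of this cancellation for labels that depend on the whole sample in an arbitrary symmetric way.

Other work addresses different unknowns. Yun and Barber [14] and Chen and Gao [1] give exact tests with unknown $\boldsymbol\Sigma$, for independent rows and a stronger null. A fully known covariance can be handled with the oblique decomposition of Lee *et al.* [11]. A single Gaussian vector with unknown covariance cannot be split into independent parts [5]. Asymptotic robustness of selective pivots to non-normality is studied in [13].

Our proofs compare a shuffled dependent sample with an independent one, as was done for Markov chains in [4]. For this comparison we adapt the permanent bound of Han and Niles-Weed [9] and Radhakrishnan's entropy proof of Brégman's theorem [12].

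The results are arranged as follows, with all proofs in Appendix A.

- Section 2 establishes asymptotic exactness for unknown $\mathbf U$ in fixed dimension.
- Section 3 lets $\boldsymbol\Sigma$ be unknown as well.
- Section 4 gives a finite-sample bound, covers long memory and determines the dimension threshold.

## 2 Selective inference for clustering under unknown dependence

### 2.1 Problem setting

The parameters of (MN) may vary with $n$. Unless stated otherwise, $p$, $\boldsymbol\Sigma\succ0$ and the constants $K,\lambda,\Lambda$ below are fixed.

**Assumption 2.1.** The matrix $\boldsymbol\mu$ has at most $K$ distinct rows.

**Assumption 2.2.** The matrix $\mathbf U$ has unit diagonal, and $\lambda\mathbf I_n\preceq\mathbf U\preceq\Lambda\mathbf I_n$ with $\lambda>0$.

The first is weaker than [8, Assumption 3.1]. The second covers, for example, every stationary time series or lattice field whose spectral density is bounded above and below. A *class* is a maximal set of indices sharing one mean. We write $\Pi$ for the group of permutations that preserve every class.

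For a pair $G=\{\mathcal G_1,\mathcal G_2\}$ of disjoint nonempty groups, let $\nu=\mathbf 1_{\mathcal G_1}/|\mathcal G_1|-\mathbf 1_{\mathcal G_2}/|\mathcal G_2|$ and $u=\nu/\|\nu\|$. The null hypothesis is
$$H_0^G:\ \boldsymbol\mu^Tu=0.\tag{H0}$$
The test statistic and the perturbed data sets are
$$T=\|\boldsymbol\Sigma^{-1/2}\mathbf x^Tu\|,\qquad \mathbf x(t)=(\mathbf I_n-uu^T)\mathbf x+\frac tT\,uu^T\mathbf x .$$

A *procedure* consists of an algorithm $\mathcal C$ that returns at most $k$ clusters, and a countably valued record $E_G(\mathbf x)$ on which we also condition. Both may use a seed that is independent of $\mathbf X$ and is held fixed along $\mathbf x(t)$. The record is empty in [7]. In [2] it lists the intermediate assignments of Lloyd's algorithm. The truncation set is
$$S=\{t>0:\ \mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf x(t)),\ E_G(\mathbf x(t))=E_G(\mathbf x)\}.$$
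Let $Q_S$ be the $\chi_p$ law truncated to $S$. We study
$$\mathsf p=Q_S\big([T,\infty)\big),\tag{p-ind}$$
which is exact when $\mathbf U=\mathbf I_n$ and makes no use of $\mathbf U$.

The tested pair $\hat G$ is drawn by giving each pair in $\mathcal C(\mathbf X)$ probability $\binom k2^{-1}$. With any remaining probability, no test is made. Conditioning on $\hat G=G$ is thus the same as conditioning on $\mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf X)$.

**Definition 2.1.** A procedure is *equivariant* if, for every row permutation $\pi$ and almost every $\mathbf x$, the law of $(\hat G,S)$ computed from $\pi\mathbf x$ equals the law of $(\pi\hat G,S)$ computed from $\mathbf x$. Sets $S$ are identified up to null sets.

HAC and randomly initialized $k$-means are equivariant. So is any procedure that starts by shuffling the rows, with the shuffle included in the seed.

Let $\mathcal E_0$ be the event that a test is made and $H_0^{\hat G}$ holds. More generally, $\mathcal E\subset\mathcal E_0$ denotes an event determined by $(\hat G,S)$ and unchanged when $\hat G$ is relabeled by an element of $\Pi$. We measure the failure of selective type I error control by
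$$\mathrm{Err}(\mathsf p,\mathcal E)=\sum_G\mathbb P(\hat G=G,\mathcal E)\sup_{\alpha\in[0,1]}\Big|\mathbb P\big(\mathsf p\le\alpha\mid\hat G=G,\mathcal E\big)-\alpha\Big|.\tag{Err}$$
If $\mathrm{Err}\le\varepsilon^2$, the selective type I error is within $\varepsilon$ of $\alpha$ at all levels, except on pairs of total probability at most $\varepsilon$. Remark 2.1 shows that exceptional pairs do exist.

### 2.2 Asymptotic exactness

Given everything else, let $T'$ be a draw from $Q_S$. The following condition says that selection pins down the statistic. It refers only to the independent model.
$$\text{When }\mathbf U=\mathbf I_n,\qquad |T-T'|\,\mathbf 1_{\mathcal E}\to0\ \text{ in probability.}\tag{loc}$$

**Theorem 2.1.** *Let Assumption 2.1 hold, and consider an equivariant procedure satisfying* (loc). *Then $\mathrm{Err}(\mathsf p,\mathcal E)\to0$, uniformly over all $\mathbf U$ satisfying Assumption 2.2.*

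Condition (loc) can always be enforced. Fix $\delta>0$, add a uniform variable $\theta\in[0,1)$ to the seed, and add $\lfloor\|\mathbf x^Tu\|/\delta+\theta\rfloor$ to the record. This intersects $S$ with an interval containing $T$, of length at most $\delta\lambda_{\min}(\boldsymbol\Sigma)^{-1/2}$. We call the result the *windowed* $p$-value $\mathsf p_\delta$. It is a case of non-maximal conditioning [6], [8, Appendix B], so it remains exact under independence. Windowing preserves equivariance, and Theorem 2.1 gives the following.

**Corollary 2.2.** *Under Assumptions 2.1 and 2.2, $\mathrm{Err}(\mathsf p_{\delta_n},\mathcal E_0)\to0$ for every equivariant procedure and every sequence $\delta_n\to0$.*

The window may shrink arbitrarily slowly, which protects power. Let $f_p$ be the $\chi_p$ density and $\bar F_p$ its tail. If a truncation set contains $[T-a,T]$, the corresponding $p$-value is at most
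$$\frac{\bar F_p(T)}{\bar F_p(T-a)}\le\frac{f_p(T)}{f_p(T-a)}=\Big(\frac T{T-a}\Big)^{p-1}e^{-aT+a^2/2},\tag{1}$$
by log-concavity. The distance $b$ from $T$ to the lower end of the window is uniform over the window's length. Suppose that $S\cap[0,T]$ is an interval. Then either the window removes nothing below $T$, so that $\mathsf p_\delta\le\mathsf p$, or (1) applies with $a=b$. In this case $\mathsf p_{\delta_n}\le\mathsf p+o_P(1)$ whenever $\delta_n\to0$ and $\delta_nT\to\infty$, under the null or the alternative.

### 2.3 The unmodified tests

We now verify (loc) for the tests of [7] and [2] themselves. HAC uses squared Euclidean distances. By $k$-means we mean Lloyd's algorithm started from $k$ random rows, with empty cells discarded and the last assignment returned.

**Theorem 2.3.** *Let $k$ be fixed, let Assumption 2.1 hold, and suppose $\max_{ij}|\mu_{ij}|\le n^{o(1)}$. Then* (loc), *and hence the conclusion of Theorem 2.1, holds without a window in the following cases:*

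1. *Ward linkage, with $\mathcal E=\mathcal E_0$;*
2. *$k$-means, with $\mathcal E=\mathcal E_0\cap\{|\mathcal G_1|,|\mathcal G_2|\ge n^{3/4}\}$;*
3. *average, centroid, single or complete linkage, with $\mathcal E=\mathcal E_0\cap\{\operatorname{median}(Q_S)\ge n^\varepsilon\}$, for any fixed $\varepsilon>0$.*

The restrictions in cases 2 and 3 can be checked on the data. The main step is a stability property of HAC: with high probability, perturbations of size $\exp(-n^\varepsilon)$ leave all its merges unchanged (Lemma A.5).

### 2.4 The variance correction

The $p$-value $\mathsf p_{\mathbf V}$ of [8] replaces $\boldsymbol\Sigma$ by $(u^T\mathbf Uu)\boldsymbol\Sigma$. It is exact under compound symmetry. Outside that class, it can be wrong in the limit while $\mathsf p$ is right.

**Proposition 2.4.** *Let $p=1$, $\boldsymbol\mu=0$, $\boldsymbol\Sigma=1$ and $U_{ij}=\rho^{|i-j|}$ with $0<|\rho|<1$. Cluster the observations by their sign. Then*
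$$\mathbb P(\mathsf p\le\alpha)\to\alpha,\qquad \mathbb P(\mathsf p_{\mathbf V}\le\alpha)\to\alpha^{g},\qquad g=1+\frac4\pi\sum_{l\ge1}\rho^l\arcsin(\rho^l)>1.$$

For $\rho=1/2$ and $\alpha=0.05$, the second limit is about $0.013$.

**Remark 2.1.** The average over pairs in (Err) cannot be replaced by a supremum. Keep the sign rule, let $4$ divide $n$, and let $\mathbf U$ be block diagonal with $2\times2$ blocks of correlation $\rho>0$. Condition on the exponentially unlikely event that the clusters are the two halves of $\{1,\dots,n\}$. Then the probability that $\mathsf p\le\alpha$ tends to $\alpha^{1/(1+\rho)}$.

## 3 Unknown covariance between features

Let $\hat{\boldsymbol\Sigma}=(\mathbf X-\bar{\mathbf X})^T(\mathbf X-\bar{\mathbf X})/(n-1)$ be the ordinary sample covariance of the clustered data. Put $\hat T=\|\hat{\boldsymbol\Sigma}^{-1/2}\mathbf X^Tu\|$ and $\hat S=(\hat T/T)S$. The plug-in $p$-value
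$$\hat{\mathsf p}=Q_{\hat S}\big([\hat T,\infty)\big)\tag{hat-p}$$
involves neither $\mathbf U$ nor $\boldsymbol\Sigma$, with or without a window. Let $\mathrm{Err}^+$ be (Err) with the absolute value replaced by the positive part.

**Theorem 3.1.** *In the conditions of Theorem 2.1, $\mathrm{Err}^+(\hat{\mathsf p},\mathcal E)\to0$, uniformly over all $\mathbf U$ satisfying Assumption 2.2. If $K=1$, then $\mathrm{Err}(\hat{\mathsf p},\mathcal E)\to0$ as well.*

With a shrinking window, this gives an asymptotically valid test after any equivariant clustering, from one data matrix, when both covariances are unknown.

## 4 Growing dimension and long memory

For a positive definite correlation matrix $\mathbf V$, draw $\mathbf Y\sim\mathcal{MN}(0,\mathbf V,\mathbf I_p)$ and shuffle its rows by a uniform element of $\Pi$. Let $D(\mathbf V)$ be the Kullback–Leibler divergence of the resulting law from $\mathcal{MN}(0,\mathbf I_n,\mathbf I_p)$. For $0<c<\lambda_{\min}(\mathbf V)$, put $\mathbf V_c=(\mathbf V-c\mathbf I_n)/(1-c)$.

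**Theorem 4.1.** *Let $\mathbf U$ have unit diagonal and let $0<c<\lambda_{\min}(\mathbf U)$. Put $\bar\delta=\delta\lambda_{\min}(\boldsymbol\Sigma)^{-1/2}$. For all $n$ and $p$, and every equivariant procedure,*
$$\mathrm{Err}(\mathsf p_\delta,\mathcal E_0)\le\bar\delta\sqrt{\frac{2(D(\mathbf U_c)+\log2)}c}+\frac{\bar\delta^2}{2c}.$$

Define the innovation variances of $\mathbf V$ by $\sigma_i^2(\mathbf V)=\operatorname{Var}(Y_{i1}\mid Y_{11},\dots,Y_{i-1,1})$. They are at least $\lambda_{\min}(\mathbf V)$.

**Proposition 4.2.** *Let Assumption 2.1 hold, and let $\sigma_i^2(\mathbf V)\ge\sigma^2$ for all $i$, where $\sigma\in(0,1)$.*

1. *$D(\mathbf V)\le C\sqrt{Kn\|\mathbf V\|}$, with $C$ depending only on $p$ and $\sigma$.*
2. *If $p\log(1/\sigma)\le(1-\varepsilon)\log n$, then $D(\mathbf V)\le CK\|\mathbf V\|\,n^{1-\eta}$, with $C$ and $\eta>0$ depending only on $\sigma$ and $\varepsilon$.*

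Clusters of linear size at a fixed distance have $T\asymp\sqrt n$. By (1), the windows of interest therefore satisfy $\sqrt n\,\delta_n\to\infty$.

In fixed dimension, part 1 removes the upper bound in Assumption 2.2. The windowed test is asymptotically exact whenever $\delta_n=o((n\|\mathbf U\|)^{-1/4})$. Useful windows thus exist whenever $\|\mathbf U\|=o(n)$, which includes long-memory processes.

In growing dimension, part 2 gives the optimal constant.

**Theorem 4.3.** *Let $\sigma\in(0,1)$ and $\kappa^*=2/\log(1/\sigma^2)$.*

1. *Suppose $p\le\kappa\log n$ with $\kappa<\kappa^*$. Let Assumptions 2.1 and 2.2 hold, with $\min_i\sigma_i^2(\mathbf U)\ge\sigma^2$ and $\lambda_{\min}(\boldsymbol\Sigma)$ bounded below. There is $\eta>0$ such that $\mathrm{Err}(\mathsf p_{\delta_n},\mathcal E_0)\to0$ whenever $\delta_n\le n^{-1/2+\eta}$, uniformly over these models and all equivariant procedures.*
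2. *Suppose $p/\log n\to\kappa\in(\kappa^*,\infty)$. Let $\boldsymbol\mu=0$, $\boldsymbol\Sigma=\mathbf I_p$ and $U_{ij}=\rho^{|i-j|}$ with $\rho=\sqrt{1-\sigma^2}$. There is an equivariant algorithm with three clusters such that the test for its two smallest clusters satisfies*
$$\liminf_{n\to\infty}\mathbb P(\mathsf p\le\alpha)\ge\alpha^{1/(1+\rho)}>\alpha\qquad\text{for all }\alpha\in(0,1).$$
*The same holds for $\mathsf p_{\delta_n}$ whenever $\sqrt n\,\delta_n\to\infty$. In particular,* Err *does not tend to zero.*

For the AR(1) model, the threshold is reached when the mutual information between consecutive observations equals $\log n$. The same quantity governs Gaussian database alignment [3]. Above it, an algorithm can recognize temporal neighbors from their values alone.

## 5 Discussion

The compound symmetry condition of [8] describes when the finite-sample argument of [7] survives dependence for all pairs. The asymptotic picture is much broader. If the algorithm does not see the order of the rows and the dimension is below the threshold, dependence can be ignored.

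These guarantees have limits. They assume Gaussian observations with a common covariance, and they allow rare exceptional pairs. Theorem 2.1 gives no rate, and we report no simulations. Pairs outside the events of Theorem 2.3, such as those involving an isolated outlier, are covered here only by the windowed test. The threshold of Theorem 4.3 concerns the worst equivariant algorithm, so a particular algorithm may remain valid beyond it.

## Appendix A Proofs

We write "whp" for "with probability tending to one". A statement holds whp on an event if the probability that the event occurs and the statement fails tends to zero. Constants $C,C_1,\dots$ do not depend on $n$. Uniformity in $\mathbf U$ follows because we argue along arbitrary sequences. The standard Gaussian law, in any dimension, is denoted by $\gamma$.

### A.1 Proofs of Section 2

#### A.1.1 Proof of Theorem 2.1

Let $h_a$, $a\in\mathbb N^p$, be the orthonormal Hermite polynomials. The first lemma is standard.

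**Lemma A.1.** *If $\mathbf Y\sim\mathcal{MN}(0,\mathbf V,\mathbf I_p)$ with $\mathbf V$ a correlation matrix, and $g\in L^2(\gamma)$, then*
$$\operatorname{Var}\sum_iw_ig(Y_i)\le\|\mathbf V\|\,\|w\|^2\operatorname{Var}g(Y_1).$$

*Proof.* We have $\operatorname{Cov}(g(Y_i),g(Y_j))=\sum_{a\ne0}\langle g,h_a\rangle^2V_{ij}^{|a|}$. By Schur's product theorem, $(\|\mathbf V\|\mathbf I-\mathbf V)\circ\mathbf V^{\circ(m-1)}\succeq0$. So every Hadamard power $\mathbf V^{\circ m}$, $m\ge1$, has norm at most $\|\mathbf V\|$. ∎

The next lemma adapts the permanent argument of [9].

**Lemma A.2.** *Let $\mathbf W\sim\mathcal{MN}(0,\mathbf V,\mathbf I_p)$, where $\mathbf V$ satisfies Assumption 2.2, and let there be at most $K$ classes. If $\phi_n:\mathbb R^{n\times p}\to[0,1]$ is $\Pi$-invariant and $\int\phi_n\,d\gamma\to0$, then $\mathbb E\phi_n(\mathbf W)\to0$.*

*Proof.* Put $c=\lambda/2$ and $r=\sqrt{1-c}$. Write $\mathbf W=r\mathbf Y+\sqrt c\,\mathbf Z$, with $\mathbf Y\sim\mathcal{MN}(0,\mathbf V_c,\mathbf I_p)$ and an independent $\mathbf Z\sim\gamma$. Given $\mathbf Y$, the rows are independent. By Mehler's formula, their densities with respect to $\gamma$ are $\varphi_i=\sum_ar^{|a|}h_a(Y_i)h_a$. Averaging the product density over $\Pi$ and applying Cauchy–Schwarz gives
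$$\mathbb E[\phi_n(\mathbf W)\mid\mathbf Y]^2\le\int\phi_n\,d\gamma\cdot\prod_{\text{classes }B}\frac{\operatorname{per}\mathbf M_B}{|B|!},\qquad\mathbf M_B=(\langle\varphi_i,\varphi_j\rangle)_{i,j\in B}.$$
It suffices to show that each factor is bounded in probability.

Fix a class of size $N$, and let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\mathbf M_B/N$. Wick's formula gives $\operatorname{per}\mathbf M_B=\mathbb E\prod_i|z_i|^2$, where $z$ is complex Gaussian with covariance $\mathbf M_B$. The average $N^{-1}\sum_i|z_i|^2$ is a sum of independent exponential variables with means $\omega_j$. The arithmetic–geometric mean inequality therefore yields
$$\frac{\operatorname{per}\mathbf M_B}{N!}\le\sum_{m_1+\dots+m_N=N}\prod_j\omega_j^{m_j}.\tag{2}$$

Let $\psi(y)=(r^{|a|}h_a(y))_{a\neq0}\in\ell^2$, so that $\mathbb E\|\psi(Y_i)\|^2=c^{-p}-1$. Then $\mathbf M_B/N=ee^T+\mathbf H$, where $e=\mathbf 1/\sqrt N$ and $H_{ij}=\langle\psi(Y_i),\psi(Y_j)\rangle/N$. The trace of $\mathbf H$ has bounded expectation. By Lemma A.1, so does $Ne^T\mathbf He=N^{-1}\|\sum_i\psi(Y_i)\|^2$.

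If $N$ stays bounded, (2) is at most $(1+\operatorname{tr}\mathbf H)^N=O_P(1)$. Passing to subsequences, we may assume $N\to\infty$.

The norm of $\mathbf H$ equals that of the operator $N^{-1}\sum_i\psi(Y_i)\otimes\psi(Y_i)$, whose expectation has norm $r^2$. Split this average according to whether $\|\psi(Y_i)\|\le R$. By Lemma A.1, applied to each coordinate, the first part has Hilbert–Schmidt variance at most $\|\mathbf V_c\|R^4/N$. The second part has expected norm at most $\mathbb E\|\psi\|^2\mathbf 1\{\|\psi\|>R\}$. Letting $N\to\infty$ and then $R\to\infty$ shows that $\|\mathbf H\|\le1-c/2$ whp.

On that event, $\omega_1\ge1$, $\omega_2\le1-c/2$ and $\sum_{j\ge2}\omega_j\le\operatorname{tr}\mathbf H$. The eigenvalue equation gives $e^T(\omega_1-\mathbf H)^{-1}e=1$, hence
$$\omega_1=1+e^T\mathbf H(\omega_1-\mathbf H)^{-1}e\le1+\tfrac2c\,e^T\mathbf He .$$
So (2) is at most
$$\omega_1^N\prod_{j\ge2}(1-\omega_j)^{-1}\le\exp\Big\{\tfrac2c\big(Ne^T\mathbf He+\operatorname{tr}\mathbf H\big)\Big\}=O_P(1).\qquad∎$$

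**Lemma A.3.** *Let $dQ/dQ'\propto e^{F}$, and let $T\sim Q$ and $T'\sim Q'$ be independent. Then $d_{TV}(Q,Q')\le\mathbb E\min\{1,|F(T')-F(T)|\}$.*

*Proof.* We have $d_{TV}(Q,Q')=\mathbb E(1-\frac{dQ'}{dQ}(T))_+$ and $\frac{dQ'}{dQ}(T)=\mathbb E[e^{F(T')-F(T)}\mid T]$. Apply Jensen's inequality and $(1-e^x)_+\le\min\{1,|x|\}$. ∎

Replacing $\mathbf X$ by $\mathbf X\boldsymbol\Sigma^{-1/2}$, and composing the procedure with the inverse map, preserves $T$, $S$ and equivariance. So we may take $\boldsymbol\Sigma=\mathbf I_p$ in the rest of this proof.

For $0<c<\lambda_{\min}(\mathbf U)$ and $r=\sqrt{1-c}$, write
$$\mathbf X=\boldsymbol\mu+r\mathbf Y+\sqrt c\,\mathbf Z,$$
where $\mathbf Y\sim\mathcal{MN}(0,\mathbf U_c,\mathbf I_p)$ and $\mathbf Z\sim\gamma$ are independent. Let $\mathbf v=uu^T\mathbf X/T$ be the tested direction, which has unit Frobenius norm. Define
$$\Delta=\langle\mathbf v,\ \sqrt c\,\mathbf Y-r\mathbf Z\rangle,$$
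with $\Delta=0$ if no test is made. This one variable carries the effect of the dependence.

**Lemma A.4.** *For an equivariant procedure, the following hold.*

1. *The law of $\Delta$ given $\mathbf Y=\mathbf y$ is $\Pi$-invariant in $\mathbf y$. Its average over $\mathbf y\sim\gamma$ is a mixture of $\mathcal N(0,1)$ and a point mass at $0$.*
2. *We have*
$$\mathrm{Err}(\mathsf p,\mathcal E)\le\mathbb E\Big[\mathbf 1_{\mathcal E}\min\Big\{1,\ \frac{|\Delta|\,|T-T'|}{\sqrt c}+\frac{(T-T')^2}{2c}\Big\}\Big].$$

*Proof.* Applying $\pi\in\Pi$ to $(\mathbf Y,\mathbf Z)$ applies $\pi$ to $\mathbf X$, because $\pi\boldsymbol\mu=\boldsymbol\mu$. By equivariance, this does not change the conditional law of $\Delta$. The law of $\mathbf Z$ is invariant, which proves the first claim. If $\mathbf Y\sim\gamma$, then $\sqrt c\,\mathbf Y-r\mathbf Z$ has law $\gamma$ and is independent of $\mathbf X$, hence of $\mathbf v$. This completes part 1.

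For part 2, fix a pair $G$ satisfying (H0), and condition on $\mathbf Y$ and the seed. Then $\mathbf X^Tu\sim\mathcal N(r\mathbf Y^Tu,c\mathbf I_p)$, independently of $(\mathbf I-uu^T)\mathbf X$.

Let $\mathcal F$ be generated by $\mathbf Y$, the seed, $\hat G$, the record, $(\mathbf I-uu^T)\mathbf X$ and $\mathbf v$. It determines $S$, $\mathcal E$ and $y=\langle\mathbf v,\mathbf Y\rangle$. In polar coordinates, on $\{\hat G=G\}$, the law $Q$ of $T$ given $\mathcal F$ has density proportional to
$$t^{p-1}e^{-(t-ry)^2/(2c)}\,\mathbf 1_S(t).$$
Since $(t-ry)^2-ct^2=(y-rt)^2-cy^2$, we get $dQ/dQ_S\propto e^F$ with $F(t)=-(y-rt)^2/(2c)$.

Under (H0) we have $T=ry+\sqrt c\langle\mathbf v,\mathbf Z\rangle$, so $\Delta=(y-rT)/\sqrt c$. Consequently
$$F(T')-F(T)=\frac r{\sqrt c}\Delta(T'-T)-\frac{r^2}{2c}(T'-T)^2 .$$
If $T$ had law $Q_S$, then $\mathsf p$ would be uniform. Hence $\sup_\alpha|\mathbb P(\mathsf p\le\alpha\mid\mathcal F)-\alpha|\le d_{TV}(Q,Q_S)$. Apply Lemma A.3, integrate over $\{\hat G=G\}\cap\mathcal E$, and sum over $G$. ∎

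*Proof of Theorem 2.1.* Take $c=\lambda/2$. Then $\mathbf U_c$ satisfies Assumption 2.2 with other constants. For any $M_n\to\infty$, apply Lemma A.2 to $\mathbf Y$ and $\phi_n(\mathbf y)=\mathbb P(|\Delta|>M_n\mid\mathbf Y=\mathbf y)$. By Lemma A.4(1), this gives $\Delta=O_P(1)$.

Next apply Lemma A.2 to $\mathbf X-\boldsymbol\mu$ and the invariant function $\mathbb E[\mathbf 1_{\mathcal E}\min\{1,|T-T'|\}\mid\mathbf X]$. By (loc), $|T-T'|\mathbf 1_{\mathcal E}\to0$ in probability under $\mathbf U$. Lemma A.4(2) concludes the proof. ∎

#### A.1.2 Proof of Theorem 2.3

In this subsection $\mathbf U=\mathbf I_n$, and we use the original coordinates. A *run* is the sequence of merges of HAC, or the sequence of assignments of $k$-means.

We use an elementary bound. Let $q(x)=b\|x\|^2+(\text{an affine function of }x)$, and let $x\sim\mathcal N_p(m,s^2\boldsymbol\Sigma)$. Conditioning on all coordinates but one gives
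$$\mathbb P(|q(x)|\le\eta)\le Cs^{-1}\sqrt{\eta/|b|}.\tag{3}$$

**Lemma A.5.** *For each algorithm in Theorem 2.3 and each $\varepsilon>0$, whp the run is constant on the Frobenius ball of radius $\exp(-n^\varepsilon)$ around $\mathbf X$.*

*Proof.* Every comparison made by these algorithms is the sign of a quadratic form of bounded operator norm. Moreover $\|\mathbf X\|_F\le n$ whp.

*Single and complete linkage.* The run is determined by the order of the pairwise distances. By (3) and a union bound, whp the squared distances of any two distinct pairs differ by at least $n^{-10}$. This gives a ball of radius $n^{-C}$.

*$k$-means.* We count Voronoi cells, as in [10]. Each center is a mean $\bar X_A$, where $A$ is a singleton or is cut out of the sample by at most $k$ half-spaces. For each $i$, the possible sets $A\setminus\{i\}$ lie in a family of size $n^C$ that is determined by the other rows. We may therefore condition on those rows and take a union bound over that family.

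Taking $i\in A$ shows that whp $\|\bar X_A-\bar X_B\|\ge n^{-C_1}$ for all disjoint such sets $A,B$. Now consider $q=\|x_i-\bar x_A\|^2-\|x_i-\bar x_B\|^2$ as a function of $x_i$. If $i\in A\cup B$, then (3) applies with $|b|\ge1/n$. Otherwise $q$ is affine, with gradient of norm $2\|\bar X_A-\bar X_B\|$. So whp all these comparisons satisfy $|q|\ge n^{-C_2}$. By induction on the iterations, the run is constant on a ball of radius $n^{-C_3}$.

*Average, centroid and Ward linkage.* The dissimilarity $d(A,B)$ is a quadratic form in the rows indexed by $A\cup B$. As a function of any one of these rows, it has the form in (3) with $b\ge n^{-2}$.

Fix any sequence of merges. At a step that merges $A$ and $B$, a *competitor* is another pair $\{A',B'\}$ of current clusters. Call the step *$\eta$-tight* if $|d(A',B')-d(A,B)|\le\eta$ at $\mathbf X$ for some competitor.

Suppose that the rows are independent with covariance $s^2\boldsymbol\Sigma$ and arbitrary means. We claim that, whenever $Cn\sqrt\eta/s\le1$,
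$$\mathbb P(\text{at least }m\text{ steps are }\eta\text{-tight})\le n^{3m}\big(Cn\sqrt\eta/s\big)^{m/5}.\tag{4}$$

There are at most $n^{3m}$ choices of $m$ steps and their competitors. Fix one choice, and go through its steps in order, starting with no marked index. Call an index *private* at a step if it lies in exactly one of $A\cup B$ and $A'\cup B'$. If some private index is unmarked, retain the step and mark all of $A\cup B\cup A'\cup B'$.

Consider the number of current clusters that are entirely marked. Retaining a step raises it by at most $4$, and merging never raises it. At a chosen step that is not retained, one of $A,B$ consists of private indices and so is entirely marked. That merge lowers the number by one. It follows that at least $m/5$ steps are retained.

Each retained comparison involves a private row on which the earlier retained comparisons do not depend. Apply (3) to these rows, starting from the last. This proves (4).

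We now use (4) at successively finer scales. Let $L=n^{\varepsilon/2}$, $s_0=1$, and $s_j=\exp(-4^jL)$ for $j\ge1$. Let $\mathcal R_j$ be the set of runs that occur in the ball of radius $2ns_j$ around $\mathbf X$. Put $m_0=n$ and $m_{j+1}=\lfloor24m_j\log n/L\rfloor$. We show by induction that, for each fixed $j$, $|\mathcal R_j|\le n^{2m_j}$ whp. The case $j=0$ is trivial.

Write $\mathbf X=\mathbf X_j+s_j\mathbf Z_j$, with independent terms and $\mathbf Z_j\sim\mathcal{MN}(0,\mathbf I_n,\boldsymbol\Sigma)$. Let $\mathcal R_j'$ be the set of runs that occur within distance $ns_j$ of $\mathbf X_j$. Whp $\|\mathbf Z_j\|_F\le n/2$, and then $\mathcal R_{j+1}\subset\mathcal R_j'\subset\mathcal R_j$.

Take $\eta=n^4s_{j+1}$, so that $\sqrt\eta/s_j\le n^2e^{-L}$. For large $n$, the bound (4) is then at most $e^{-mL/6}$. Condition on $\mathbf X_j$, which determines $\mathcal R_j'$, and take $m=m_{j+1}+1$. Since $n^{2m_j}e^{-mL/6}\le e^{-L/12}$, whp every run in $\mathcal R_j'$ has at most $m_{j+1}$ tight steps.

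Suppose two runs in $\mathcal R_{j+1}$ first differ at some step. The comparison between their two merges vanishes somewhere in the ball, so this step is $\eta$-tight for both. The prefix tree of $\mathcal R_{j+1}$ therefore has at most $m_{j+1}$ branching nodes on each path from the root. Each node has at most $n^2$ children, which completes the induction.

For $J=\lceil2/\varepsilon\rceil+1$ and large $n$, we have $m_J=0$ and $2ns_J\ge\exp(-n^\varepsilon)$. ∎

*Proof of Theorem 2.3.* Fix a small $\varepsilon'>0$ and put $\eta=\exp(-n^{\varepsilon'})$. Define
$$t_0=\inf\{t:[t,t+\eta]\subset S\},\qquad t_1=(t_0^2+3pn^{\varepsilon'})^{1/2}.$$
Lemma A.5, applied with $\varepsilon'/2$, gives $T\ge t_0$ whp. On $\mathcal E_0$, the pairs $(S,T)$ and $(S,T')$ have the same law. So $T'\ge t_0$ whp on $\mathcal E_0$ too.

On $\mathcal E_0$ we also have $T\le\|(\mathbf X-\boldsymbol\mu)\boldsymbol\Sigma^{-1/2}\|_F$, so $t_0\le n$ whp. As $S\supset(t_0,t_0+\eta)$, this implies
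$$Q_S((t_1,\infty))\le\frac{Cn^pe^{-t_1^2/2}}{\eta^pe^{-t_0^2/2}}=Cn^pe^{-pn^{\varepsilon'}/2}\to0.$$
Thus, whp on $\mathcal E_0$, both $T$ and $T'$ lie in $[t_0,t_1]$ and the median of $Q_S$ is at most $t_1$. Hence
$$|T-T'|\le\frac{3pn^{\varepsilon'}}{\max\{T,\operatorname{median}(Q_S)\}}.$$
Taking $\varepsilon'<\varepsilon$ proves case 3. For the other cases, it remains to bound $T$ below by a power of $n$.

By the Vapnik–Chervonenkis inequality for independent points, whp every slab of width $w$ contains at most $Cnw+n^{2/3}$ observations.

Two $k$-means clusters are separated by a hyperplane. Suppose both have at least $n^{3/4}$ points. Then half of the points of each lie at distance at least $n^{-1/4}/(4C)$ from that hyperplane. Therefore $T\gtrsim n^{3/8-1/4}=n^{1/8}$, which proves case 2.

For Ward linkage, $d(\mathcal G_1,\mathcal G_2)=\|\mathbf X^Tu\|^2\asymp T^2$. Merge costs are nondecreasing, so this quantity is at least the cost $H$ of the last merge performed. The costs add up to the final within-cluster sum of squares. By the slab bound, half of the observations stay a constant distance away from any $k$ centers. So this sum is at least $c_0n$ for some $c_0>0$.

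Whp the data lie in a cube of side $R=n^{o(1)}$. When $j$ clusters remain, at least $j/2$ of them have at most $2n/j$ points. For $j\ge4$, two of these have centroids within $CRj^{-1/p}$ of each other. The next merge therefore costs at most $CnR^2j^{-1-2/p}$. For some $j_0=n^{o(1)}$, the merges with $j>j_0$ cost at most $c_0n/2$ in total. Hence $H\ge c_0n/(2j_0)$ and $T\ge n^{1/2-o(1)}$, which proves case 1. ∎

#### A.1.3 Proofs of Proposition 2.4 and Remark 2.1

For the sign rule, $S=(t_0,\infty)$ with $t_0=T-\min_i|X_i/u_i|$. Under both the AR(1) and the independent model, $T/\sqrt n\to\sqrt{2/\pi}$ and $t_0/T\to1$ in probability. The mean of $Q_S$ exceeds $t_0$ by at most $1/t_0$, so (loc) holds. By Theorem 2.1, $\mathsf p$ is asymptotically uniform.

Let $g_n=u^T\mathbf Uu$. Mills' ratio gives
$$\mathsf p=(1+o_P(1))e^{-(T^2-t_0^2)/2},\qquad\mathsf p_{\mathbf V}=(1+o_P(1))e^{-(T^2-t_0^2)/(2g_n)}.\tag{5}$$
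Taking the positive cluster as $\mathcal G_1$, we have $\|u-n^{-1/2}\operatorname{sign}\mathbf X\|\to0$ in probability. Also $\mathbb E[\operatorname{sign}X_i\operatorname{sign}X_{i+l}]=\frac2\pi\arcsin\rho^l$. The ergodic theorem gives $g_n\to g$, and the proposition follows from (5).

In Remark 2.1, $u$ is an eigenvector of $\mathbf U$ with eigenvalue $g_n=1+\rho$. So $\mathbf X^Tu$ is independent of $(\mathbf I-uu^T)\mathbf X$, and $\mathsf p_{\mathbf V}$ is exactly uniform given this pair. Under the same conditioning, the blocks of absolute values are i.i.d., so again $T\asymp\sqrt n$ and $t_0/T\to1$. Then (5) gives $\mathsf p=(1+o_P(1))\mathsf p_{\mathbf V}^{1+\rho}$. ∎

### A.2 Proof of Theorem 3.1

We again whiten the features, so that $\boldsymbol\Sigma=\mathbf I_p$. For $b>0$, let $Q_S^b$ have density proportional to $t^{p-1}e^{-bt^2/2}\mathbf 1_S(t)$. Then $\hat{\mathsf p}=Q_S^{\hat b}([T,\infty))$ with $\hat b=\hat T^2/T^2$. This family has monotone likelihood ratios, so the tail is nonincreasing in $b$. The over-estimation arguments of [7, 8] rest on the same monotonicity.

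Let $\mathbf W=\mathbf X-\boldsymbol\mu$. The total scatter dominates the within-class scatter, and Lemma A.1 gives
$$(n-1)\hat{\boldsymbol\Sigma}\succeq\mathbf W^T\mathbf W-\sum_{\text{classes }B}|B|\,\bar W_B\bar W_B^T=n\mathbf I_p+O_P(\sqrt n),$$
with equality when $K=1$. Hence $\hat b\le1+O_P(n^{-1/2})$, and $\hat b=1+O_P(n^{-1/2})$ when $K=1$.

Fix $M$ and let $b=1\pm M/\sqrt n$. Consider the model $\mathcal{MN}(\boldsymbol\mu,\mathbf I_n,b^{-1}\mathbf I_p)$, keeping the definitions of $T$, $S$ and $T'$. This model and the one with $b=1$ are mutually contiguous, since both $\chi^2$ divergences are bounded. So $|T-T'|\mathbf 1_{\mathcal E}\to0$ in probability in this model too.

In this model, on $\mathcal E$, the conditional law of $T$ is $Q_S^b$, and $T\le\|\mathbf W\|_F=O_P(\sqrt n)$. By Lemma A.3,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,d_{TV}(Q_S^b,Q_S)\big]\le\mathbb E\Big[\mathbf 1_{\mathcal E}\min\Big\{1,\frac{M|T^2-T'^2|}{2\sqrt n}\Big\}\Big]\to0 .$$
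By contiguity, the left side also tends to zero when the data follow the independent model with unit variance. By Lemma A.2, it tends to zero under $\mathbf U$.

Using monotonicity and letting $M\to\infty$, we get $\hat{\mathsf p}\ge\mathsf p-o_P(1)$ on $\mathcal E$. When $K=1$, we get $\hat{\mathsf p}=\mathsf p+o_P(1)$ on $\mathcal E$. For every $\varepsilon>0$,
$$\mathrm{Err}^+(\hat{\mathsf p},\mathcal E)\le\mathrm{Err}(\mathsf p,\mathcal E)+\varepsilon+\mathbb P(\hat{\mathsf p}<\mathsf p-\varepsilon,\ \mathcal E).$$
The same bound holds for $\mathrm{Err}(\hat{\mathsf p},\mathcal E)$, with $|\hat{\mathsf p}-\mathsf p|>\varepsilon$ in the last term. Theorem 2.1 concludes the proof. ∎

### A.3 Proofs of Section 4

*Proof of Theorem 4.1.* For $s>0$, let $g(\mathbf y)=\mathbb E[e^{s|\Delta|}\mid\mathbf Y=\mathbf y]$. By Lemma A.4(1), $g$ is $\Pi$-invariant and $\int g\,d\gamma\le2e^{s^2/2}$. Apply Jensen's inequality, and then the Donsker–Varadhan inequality to the shuffled law of $\mathbf Y$:
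$$s\,\mathbb E|\Delta|\le\mathbb E\log g(\mathbf Y)\le D(\mathbf U_c)+\log2+s^2/2 .$$
Optimizing over $s$ gives $\mathbb E|\Delta|\le\sqrt{2(D(\mathbf U_c)+\log 2)}$. Insert this bound and $|T-T'|\le\bar\delta$ into Lemma A.4(2). ∎

Now let $\mathbf Y\sim\mathcal{MN}(0,\mathbf V,\mathbf I_p)$. Given the earlier rows, $Y_i\sim\mathcal N(m_i,\sigma_i^2\mathbf I_p)$, where $m_i$ is linear in those rows. Let $\ell_i$ be the density of this conditional law with respect to $\gamma$. Let $J_i$ be the set of indices $j\ge i$ in the class of $i$, and put $n_i=|J_i|$. The next lemma follows the idea of [12].

**Lemma A.6.** *We have*
$$D(\mathbf V)\le\sum_{i=1}^n\mathbb E\log\Big(\frac1{n_i}\sum_{j\in J_i}\ell_i(Y_j)\Big).$$

*Proof.* Let $L(\mathbf y)=\prod_i\ell_i(y_i)$, and let $\bar L$ be its average over $\Pi$. Then $D(\mathbf V)=\mathbb E\log\bar L(\mathbf Y)$. Define
$$R(\mathbf y)=\prod_i\frac{\ell_i(y_i)}{\sum_{j\in J_i}\ell_i(y_j)}.$$
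Arrange the rows of $\mathbf y$ at random, one position at a time. At position $i$, pick an unused row from the class of $i$, with probability proportional to $\ell_i$ given the earlier picks. The arrangement $\pi$ then has probability $R(\pi\mathbf y)$, so $\sum_{\pi\in\Pi}R(\pi\mathbf y)=1$.

By invariance of $\bar L$ and $\gamma$,
$$\mathbb E[R\bar L/L]=\int R\bar L\,d\gamma=1/|\Pi|.$$
Jensen's inequality gives $\mathbb E\log\bar L\le\mathbb E\log(L/(|\Pi|R))$. Since $|\Pi|=\prod_in_i$, this is the claim. ∎

*Proof of Proposition 4.2.* Let $b_{ij}=\operatorname{Cov}(m_{i1},Y_{j1})$, so that $|b_{ij}|\le\sqrt{1-\sigma^2}$. Write $m_i=\mathbf Y^Tw$. Then
$$\sum_jb_{ij}^2=\|\mathbf Vw\|^2\le\|\mathbf V\|\,w^T\mathbf Vw\le\|\mathbf V\|.\tag{6}$$

Let $b=b_{ij}$. Given $Y_{j1}=x$, the variable $m_{i1}$ is $\mathcal N(bx,1-\sigma_i^2-b^2)$. Averaging the $\mathcal N(m_{i1},\sigma_i^2)$ density at $x$ over $m_{i1}$ gives the $\mathcal N(bx,1-b^2)$ density at $x$. Its Lebesgue integral in $x$ is $1/(1-b)$. The columns are independent, so
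$$\mathbb E\,\ell_i(Y_j)=(1-b_{ij})^{-p}.\tag{7}$$
Within a class $B$, the numbers $n_i$ take each value $1,\dots,|B|$ once. Hence $\sum_in_i^{-1/2}\le2\sqrt{Kn}$, and $\sum_in_i^{-s}\le2Kn^{1-s}$ for $0<s\le1/2$.

*Part 1.* The right side of (7) is at most $1+C|b_{ij}|$. By Jensen's inequality and (6), the $i$-th term in Lemma A.6 is at most $C\sqrt{\|\mathbf V\|/n_i}$. Sum over $i$.

*Part 2.* Write the $i$-th average in Lemma A.6 as $A_i+B_i$, where $A_i$ collects the terms with $|b_{ij}|\le1/(2p)$. For these terms, $(1-b_{ij})^{-p}\le1+2p|b_{ij}|$. Therefore $\mathbb EA_i\le1+2p\sqrt{\|\mathbf V\|/n_i}$. By (6), $B_i$ has at most $4p^2\|\mathbf V\|$ terms.

For $j\ge i$, the variable $\log\ell_i(Y_j)$ is a sum of $p$ independent copies of
$$W=-\log\sigma_i-\frac{(Y_{j1}-m_{i1})^2}{2\sigma_i^2}+\frac{Y_{j1}^2}2 .$$
Since $m_i$ depends only on rows before $j$, we have $\sigma^2\le\mathbb E(Y_{j1}-m_{i1})^2\le4$. Put $h=\log(1/\sigma)$ and $z=\sigma^2/\sigma_i^2$. Then
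$$\mathbb EW\le h+\tfrac12(\log z-z+1)\le h .$$
The variable $W$ is subexponential, with constants depending only on $\sigma$. Thus $\mathbb Ee^{sW}\le e^{sh+C_\sigma s^2}$ for small $s>0$. Fix such an $s\le1/2$ with $C_\sigma s\le\varepsilon h/2$. As $ph\le(1-\varepsilon)\log n$, we obtain $\mathbb E\,\ell_i(Y_j)^s\le n^{s(1-\varepsilon/2)}$.

Now use $\log x\le(x^s-1)/s$, the subadditivity of $x^s$, and Jensen's inequality:
$$\mathbb E\log(A_i+B_i)\le\frac{(\mathbb EA_i)^s-1+\mathbb EB_i^s}s\le2p\sqrt{\frac{\|\mathbf V\|}{n_i}}+\frac{4p^2\|\mathbf V\|}s\,\frac{n^{s(1-\varepsilon/2)}}{n_i^s}.$$
Summing over $i$ gives
$$D(\mathbf V)\le4p\sqrt{Kn\|\mathbf V\|}+8s^{-1}Kp^2\|\mathbf V\|\,n^{1-s\varepsilon/2}.$$
Since $p\le h^{-1}\log n$ and $\|\mathbf V\|\ge1$, part 2 follows. ∎

*Proof of Theorem 4.3(1).* We have $\mathbf U_c\succeq(1-c/\lambda)\mathbf U$. An innovation variance is a minimum of the associated quadratic form, so $\sigma_i^2(\mathbf U_c)\ge(1-c/\lambda)\sigma^2$. Because $\kappa<\kappa^*$, Proposition 4.2(2) applies to $\mathbf U_c$ for a small fixed $c$. It gives $D(\mathbf U_c)\le Cn^{1-\eta'}$ for some $\eta'\in(0,1)$. Apply Theorem 4.1 and take $\eta=\eta'/4$. ∎

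*Proof of Theorem 4.3(2).* Write the rows as $x_i=(x_{i1},x_{i2},z_i)$, with $z_i\in\mathbb R^{p-2}$. Choose $\rho^2<\tau_0<\tau_1<\tau_2<\rho$ such that $\kappa\log\frac1{1-\tau_0^2}>2$.

*Step 1: the algorithm.* A threshold $\tau_n\in[\tau_1,\tau_2]$ is fixed in Step 2. On the vertex set $\{i:x_{i2}>0\}$, join $i$ and $j$ when $\cos(z_i,z_j)>\tau_n$. A *couple* is a connected component with exactly two vertices. For a couple $e=\{i,j\}$, put $s_e=(x_{i1}+x_{j1})/2$. Let $\mathcal G_+$ and $\mathcal G_-$ be the unions of the couples with $s_e>0$ and $s_e<0$. The other indices form the third cluster. This algorithm is equivariant.

*Step 2: the couples.* We bound the probability that the cosine of a pair at lag $l$ exceeds $\tau_0$.

For $2\le l\le\log^2n$, Bernstein's inequality bounds it by $n^{-c_1}$ for some $c_1>0$. For $l>\log^2n$, Pinsker's inequality puts the pair within total variation $C\sqrt p\,\rho^l$ of an independent pair. For an independent pair, the spherical cap bound gives $(1-\tau_0^2)^{(p-3)/2}\le n^{-1-c_2}$ for some $c_2>0$.

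So the expected number of nonconsecutive pairs with cosine above $\tau_0$ is $o(n)$. A consecutive pair has cosine above $\tau_2$ with probability tending to one.

The graph thus differs in $o_P(n)$ edges from the time path restricted to the vertex set. In that path, couples correspond to the sign pattern $(-,+,+,-)$ in the second column, which has a limiting frequency $q\in(0,1/4)$. Changing one edge affects at most two couples. Hence the number $N$ of couples satisfies $N/n\to q$ in probability, and all but $o_P(n)$ couples are consecutive.

By averaging over $[\tau_1,\tau_2]$, we can choose a deterministic $\tau_n$ such that the expected number of cosines within $n^{-6/5}$ of it is $O(n^{-1/5})$. Whp we also have $\min_i|X_{i2}|>n^{-6/5}$ and $\min_i\|z_i\|>1$. So whp the couples are unchanged if each row moves by $o(n^{-6/5})$ in columns $2,\dots,p$.

*Step 3: the statistic.* Condition on columns $2,\dots,p$. The vector $(s_e)$ is centered Gaussian, with covariance spectrum bounded above and below. All but $o_P(n)$ of its variances equal $\omega^2=(1+\rho)/2$. By Lemma A.1, the numbers of positive and negative couples are $N_\pm=N/2+O_P(\sqrt n)$. By the same lemma, the first coordinate of $\bar X_{\mathcal G_+}-\bar X_{\mathcal G_-}$ tends to $2\omega\sqrt{2/\pi}$.

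Let $y_e$ be the mean of couple $e$ in columns $2,\dots,p$. The remaining coordinates of the difference equal
$$\Big(\frac1{2N_+}-\frac1{2N_-}\Big)\sum_ey_e+\Big(\frac1{2N_+}+\frac1{2N_-}\Big)\sum_e\operatorname{sign}(s_e)\,y_e .$$
Since $\sum_e\|y_e\|^2=O_P(np)$, Cauchy–Schwarz and Lemma A.1 show that this vector has norm $O_P(\sqrt{p/n})$. Consequently,
$$T=(1+o_P(1))\,2\omega\sqrt{N/\pi},\qquad|u_i|=(1+o_P(1))(2N)^{-1/2}\quad\text{on }\mathcal G_+\cup\mathcal G_-.$$

*Step 4: the smallest margin.* We claim that
$$W_n=\sqrt{2/\pi}\,\omega^{-1}N\min_e|s_e|$$
converges in law to a standard exponential variable.

Keep the conditioning, and fix $m$. All $m$-tuples of distinct coordinates of $(s_e)$ have uniformly bounded densities. The squared covariances sum to $O(N)$, so all but a vanishing fraction of these tuples have covariance $\omega^2\mathbf I_m+o(1)$. The $m$-th factorial moment of $\#\{e:|s_e|\le x\omega\sqrt{\pi/2}/N\}$ therefore tends to $x^m$. This count is asymptotically Poisson with mean $x$, which proves the claim.

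*Step 5: the $p$-value.* Fix $\varepsilon\in(0,1)$ and put $a=(1-\varepsilon)\sqrt{2N}\min_e|s_e|=O_P(n^{-1/2})$. Let $t\in[T-a,T]$. Passing from $\mathbf X$ to $\mathbf X(t)$ moves each row by $O_P(\sqrt p\,n^{-3/2})$ in columns $2,\dots,p$, so whp the couples are preserved. It moves each $s_e$ by at most $(1-\varepsilon+o_P(1))\min_e|s_e|$, so whp their signs are preserved too.

Hence $[T-a,T]\subset S$ whp. If $\sqrt n\,\delta_n\to\infty$, the randomly shifted window also contains this interval whp. By (1), both $p$-values are at most
$$\exp\{-aT+o_P(1)\}=\exp\{-(1-\varepsilon)(1+\rho)W_n+o_P(1)\}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ gives the stated bound.

Finally, $|\mathcal G_\pm|/n\to q<1/4$. So whp $\mathcal G_+$ and $\mathcal G_-$ are the two smallest clusters, and they form the only pair of total size at most $n/2$. Restricting the sum in (Err) to such pairs gives $\liminf\mathrm{Err}\ge\frac13(\alpha^{1/(1+\rho)}-\alpha)>0$. ∎
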